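\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defini}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\codim}{codim}

\title{Strong Nash equilibria and hyperplanes of outcomes\\ with any number of players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite $n$--player games that have a fully mixed strong Nash equilibrium. For two players, Braggion, Gatti, Lucchetti and Sandholm proved that the outcomes of such a game lie on a line. They left open both the geometry and the smoothed complexity for $n\ge3$. Our main result is that, for every $n$, the outcomes lie on a hyperplane with nonnegative normal, up to an error tensor of geometric rank at most $(n-1)^2$. Under an explicit rank condition on $n-1$ of the payoffs, the error is zero. Only Pareto efficiency is used. Under that assumption the constant $(n-1)^2$ is optimal, and for strong equilibria its order is optimal. Next we prove that finding a strong Nash equilibrium is in Smoothed--$\mathcal P$ for every fixed $n$. Finally, when each player has at least $2n^3$ actions, we show that the games violating the exact hyperplane property form a lower--dimensional subset of the games with a fully mixed strong equilibrium.
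\end{abstract}

\section{Introduction}

A Nash equilibrium protects against deviations by single players. A \emph{strong Nash equilibrium}~\cite{A} also protects against deviations that benefit every member of a coalition. A \emph{super strong} one protects against deviations that benefit some member and hurt none. These requirements are severe, and in generic games they can be met only in pure strategies~\cite{D}. One may therefore ask what a game must look like if it has a mixed strong equilibrium.

For two players the answer is due to Braggion, Gatti, Lucchetti and Sandholm~\cite{BGLS}; see also the journal version with von Stengel~\cite{BGLSS}. The outcomes in the support of the equilibrium lie on a line, so that, apart from degenerate cases, the game is strictly competitive there. An earlier preprint~\cite{GRS1} had asserted that with $n$ players the outcomes lie on a hyperplane. This is false: a three--player game in~\cite{BGLS} has a fully mixed strong equilibrium and the outcomes $(2,0,0)$, $(0,2,0)$, $(0,0,2)$, $(0,0,0)$. For $n\ge3$ the papers~\cite{BGLS,BGLSS} prove that games with a mixed strong equilibrium have measure zero, and~\cite{BGLS} names their geometry as its main open question. Recent algebraic work~\cite{AG} treats related coalitional notions, with computations for $2\times2\times2$ games.

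Our main result, Theorem~\ref{main}, extends the two--player theorem to every $n$. Let $U_i$ be the payoff tensor of player $i$, and $v_i$ her payoff at a fully mixed strong equilibrium. We prove that there are nonnegative weights $\lambda_i$, not all zero, for which $\sum_i\lambda_i(U_i-v_i)$ has rank at most $(n-1)^2$, however many actions there are. Rank means the geometric rank of Kopparty, Moshkovitz and Zuiddam~\cite{KMZ}, which extends matrix rank. Suppose moreover that, for some $n-1$ players, every nontrivial combination of the tensors $U_i-v_i$ has rank at least $n^2-1$. Then the outcomes lie exactly on a hyperplane, so the game is weighted constant--sum. Both statements hold for every fully mixed weakly Pareto efficient profile, whether or not it is an equilibrium. In that generality $(n-1)^2$ is the best constant for every $n$. For strong equilibria it cannot be lowered below $\lfloor (n-2)^2/4\rfloor$.

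We also measure the exceptions. Suppose every player has $s$ actions, with $s$ large. The games with a fully mixed strong equilibrium have codimension $(1+o(1))s^n$, whereas the count in~\cite{BGLS} gives a lower bound linear in $s$. Those among them whose outcomes are not on a hyperplane have codimension at least $(2-o(1))s^n$.

Like~\cite{BGLS}, we start from the Karush--Kuhn--Tucker (KKT) conditions. The difference is that we apply them at all the profiles having the same payoff vector as the equilibrium, and study how the multiplier varies among them. The principle that a form with many critical points is structured comes from Schmidt~\cite{S} and, for tensors, from Cohen and Moshkovitz~\cite{CM}.

Our last contribution is computational. Deciding whether a strong equilibrium exists is $\mathcal{NP}$--complete for two players~\cite{CS,GRS2} and $\exists\R$--complete for three or more~\cite{BH}. For two players the problem is in Smoothed--$\mathcal P$~\cite{GRS1,BGLS}. The extension to more players claimed in~\cite{GRS1} rests on the hyperplane assertion above, and~\cite{BGLS} lists it as open. We prove it for every fixed $n$, even for perturbations with logarithmically many random bits per payoff.

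\section{Preliminaries}

We use the following standard facts about semialgebraic sets~\cite{BCR,vdD}.
\begin{itemize}
\item[(S1)] Sets defined by first--order formulas over $\R$ are semialgebraic. A semialgebraic set--valued map with nonempty values has a semialgebraic selection.
\item[(S2)] Let $\ell$ be a semialgebraic map on a nonempty semialgebraic set $Y$. Then some nonempty, relatively open, semialgebraic subset of $Y$ is a smooth manifold on which $\ell$ is smooth and of constant rank.
\item[(S3)] If all values of a semialgebraic set--valued map $\Phi$ on $X$ have dimension at most $k$, then $\dim\Phi(X)\le\dim X+k$.
\item[(S4)] The real points of a complex variety of dimension $k$ form a set of dimension at most $k$.
\end{itemize}

For vectors, $u\ge w$ is meant coordinatewise, $u>w$ means $u\ge w$ and $u\ne w$, and $u\gg w$ means strict inequality in every coordinate.

A game has players $N=\{1,\dots,n\}$, with $n\ge2$, and action sets $A_i$ of sizes $m_i$. It assigns an \emph{outcome} $U(a)=(U_1(a),\dots,U_n(a))$ to each $a\in A=\prod_iA_i$. We write $U(x)$ for the expected payoff vector of a mixed profile $x$. The profile is \emph{fully mixed} if every action has positive probability.

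\begin{defini}
A profile $x$ is \emph{weakly Pareto efficient} if no mixed profile $y$ has $U(y)\gg U(x)$, and \emph{strictly Pareto efficient} if none has $U(y)>U(x)$.
\end{defini}

Given $x$ and a nonempty coalition $C\subseteq N$, let $\Gamma_C$ be the game among the members of $C$ when the other players are held at $x$.

\begin{defini}
A profile $x$ is a \emph{strong} (\emph{super strong}) \emph{Nash equilibrium} if $x_C$ is weakly (strictly) Pareto efficient in $\Gamma_C$ for every nonempty $C$.
\end{defini}

Put $E_i=\R^{m_i}$ and $E=\bigoplus_iE_i$. We identify a tensor, that is, a function on $A$, with its multilinear extension to $E_1\times\dots\times E_n$.

\begin{defini}[\cite{KMZ}]
The \emph{geometric rank} of a tensor $T$ is
\[
\rk T=\codim\Big\{z\in\prod_{j\ne i}\C^{m_j}:\ T(\xi,z)=0\text{ for all }\xi\in\C^{m_i}\Big\}.
\]
\end{defini}

For $n=2$ this is the rank of a matrix. We need three properties from~\cite[Sections 3--5]{KMZ}. They are written there for three factors and, as noted there, hold for any number.
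\begin{itemize}
\item[(R1)] The rank does not depend on the index $i$. For any two indices $i\ne j$,
\[
\rk T=\min_r\big(r+\codim\{z_{-ij}:\ \text{the matrix }T(\cdot,\cdot,z_{-ij})\text{ has rank}\le r\}\big).
\]
\item[(R2)] The rank is invariant under changes of basis in each factor, and does not increase under restriction to subspaces. The diagonal tensor $\sum_{s=1}^r\prod_{i}z_{is}$ has rank $r$.
\item[(R3)] The tensors of rank at most $r$ form a Zariski closed set.
\end{itemize}

\begin{defini}
A game is \emph{rich at} $v\in\R^n$ if there is an $(n-1)$--dimensional subspace $H\subset\R^n$ such that $\rk\big(\mu^t(U-v)\big)\ge n^2-1$ for all nonzero $\mu\in H$.
\end{defini}

With $H=\{\mu:\mu_n=0\}$, for instance, this restricts only the first $n-1$ payoffs and leaves $U_n$ arbitrary.

\section{Mixed strong Nash equilibria in $n$--player games}

We first treat fully mixed profiles, then arbitrary supports, and then computation.

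\subsection{Equilibria with full support}

Fix a fully mixed, weakly Pareto efficient profile $x$, and let $v=U(x)$. Let $F:E\to\R^n$ be the multilinear extension of $a\mapsto U(a)-v$, and write $F_\mu=\mu^tF$. Rescaling the blocks of a vector $y\gg0$ by positive numbers multiplies $F(y)$ by a positive number. Hence no $y\gg0$ in $E$ has $F(y)\gg0$. Put
\[
Y=\{y\in E:\ y\gg0,\ F(y)=0\},
\]
so that $x\in Y$. Let $D_i(y):E_i\to\R^n$ be the linear map $\xi\mapsto F(\xi,y_{-i})$, and let $K_i(y)$ be its kernel. Note that $D_i(y)$ does not depend on $y_i$. A \emph{multiplier at $y$} is a vector $\lambda\ge0$ with $\sum_i\lambda_i=1$ and $\lambda^tD_i(y)=0$ for all $i$. The KKT conditions take the following form.

\begin{prop}\label{kkt}
There is a multiplier at every $y\in Y$.
\end{prop}
\begin{proof}
The image of $dF(y)$ is the sum of the images of the maps $D_i(y)$. If $dF(y)\xi\gg0$, then $F(y+\epsilon\xi)\gg0$ for small $\epsilon>0$, which is impossible. So this subspace misses the open positive orthant, and a separating hyperplane gives $\lambda$.
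\end{proof}

The next lemma finds a large set of points that share one multiplier.

\begin{lemma}\label{manifold}
Every open ball $O$ around $x$ contains a nonempty smooth semialgebraic manifold $M\subseteq Y$ such that:
\begin{itemize}
\item[(i)] one vector $\lambda$ is a multiplier at all points of $M$;
\item[(ii)] for all $y\in M$ and $i\in N$, the space $T_yM\cap E_i$ has codimension at most $n-1$ in $E_i$.
\end{itemize}
\end{lemma}
\begin{proof}
By Proposition~\ref{kkt} and (S1), choose a multiplier $\ell(y)$ semialgebraically for $y\in Y\cap O$. By (S2), $\ell$ is smooth and of constant rank on a manifold $Y_0$ that is open in $Y\cap O$. Let $M$ be a nonempty level set of $\ell$ in $Y_0$. It is a manifold satisfying (i), and $T_yM=\ker d\ell(y)$.

Fix $y\in M$ and $i$, and let $r$ be the rank of $D_i(y)$. The map $F$ vanishes on the affine space $y+K_i(y)$. Since $Y_0$ is open in $Y$, it contains a neighborhood of $y$ in that affine space. There $D_i$ is constant, so $\ell$ takes values in
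\[
\Big\{\mu:\ \mu^tD_i(y)=0,\ \sum_j\mu_j=1\Big\},
\]
an affine space of dimension $n-1-r$. Thus $d\ell(y)$ has rank at most $n-1-r$ on $K_i(y)$. Its kernel in $K_i(y)$ therefore has codimension at most $r+(n-1-r)$ in $E_i$.
\end{proof}

For $J\subseteq N$ let $\pi_J$ be the projection of $E$ onto $\bigoplus_{j\in J}E_j$. It is injective on the subspace $\bigoplus_{j\in J}(T_yM\cap E_j)$ of $T_yM$. Hence every nonempty open semialgebraic $M'\subseteq M$ satisfies
\begin{equation}\label{proj}
\codim\pi_J(M')\le|J|(n-1).
\end{equation}
This leads to our main theorem.

\begin{thm}\label{main}
Let $x$ be a fully mixed, weakly Pareto efficient profile of an $n$--player game, for instance a fully mixed strong Nash equilibrium. Let $v=U(x)$.
\begin{itemize}
\item[(a)] There is $\lambda>0$, which may be taken to be a multiplier at $x$, such that
\[
\rk\Big(\sum_i\lambda_i(U_i-v_i)\Big)\le(n-1)^2 .
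\]
\item[(b)] If the game is rich at $v$, there is $\lambda>0$ such that $\lambda^tU(a)=\lambda^tv$ for all $a\in A$. If in addition $x$ is strictly Pareto efficient, then $\lambda\gg0$.
\end{itemize}
\end{thm}

\begin{proof}
Take $M$ and $\lambda$ from Lemma~\ref{manifold}.

\emph{Part (a).} We have $F_\lambda(\cdot,y_{-1})=0$ for all $y\in M$. By \eqref{proj} with $J=N\setminus\{1\}$, and by (S4), $\rk F_\lambda\le(n-1)^2$. Now let the ball $O$ shrink to $x$, and take a limit point of the resulting vectors $\lambda$. It is a multiplier at $x$ by continuity, and it satisfies the same rank bound by (R3).

\emph{Part (b).} Return to a fixed pair $M,\lambda$, and let $H$ be as in the definition of richness. We show that $\pi_{N\setminus\{1\}}(M)$ has interior points.

Step 1. After replacing $M$ by a nonempty open subset, the following hold for all $y\in M$ and all nonzero $\mu\in H$:
\begin{align}
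&\mu^tD_i(y)\ne0&&\text{for all }i,\label{c1}\\
&\text{the matrix }F_\mu(\cdot,\cdot,y_{-1j})\text{ has rank}>2(n-1)&&\text{for all }j\ne1.\label{c2}
\end{align}
We may take $\mu$ in the unit sphere of $H$, which is compact and has dimension $n-2$. For each $i$ or $j$, the points $y$ at which the condition fails for some $\mu$ form a closed semialgebraic subset of $M$. It suffices to show that each of these finitely many sets has empty interior.

Suppose \eqref{c1} fails for some $i$ throughout an open set. By \eqref{proj} and (S3), there is a single $\mu$ such that $F_\mu(\cdot,y_{-i})=0$ on a set of vectors $y_{-i}$ of codimension at most $(n-1)^2+n-2$. Then $\rk F_\mu\le n^2-n-1$, contradicting richness.

Suppose \eqref{c2} fails for some $j$ throughout an open set. In the same way, for a single $\mu$ the matrix has rank at most $2(n-1)$ on a set of vectors $y_{-1j}$ of codimension at most $(n-2)(n-1)+n-2=n(n-2)$. By (R1),
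\[
\rk F_\mu\le n(n-2)+2(n-1)=n^2-2,
\]
again a contradiction.

Step 2. We draw three consequences at every $y\in M$. First, the annihilator of the image of $D_i(y)$ contains $\lambda$ and, by \eqref{c1}, meets $H$ only in $0$. So this image is $\lambda^\perp$, and $K_i(y)$ has codimension $n-1$.

Second, $F$ vanishes on $M$, so $T_yM\cap E_i\subseteq K_i(y)$. Lemma~\ref{manifold}(ii) forces equality. Thus the spaces $K_i(y)$ form a smooth subbundle of the tangent bundle of $M$.

Third, for each $j\ne1$ the vectors
\begin{equation}\label{span}
F(k_1,k_j,y_{-1j}),\qquad k_1\in K_1(y),\quad k_j\in K_j(y),
\end{equation}
span a space of dimension at least $n-1$. Otherwise some nonzero $\mu\in H$ would annihilate them. But a bilinear form vanishing on $K_1(y)\times K_j(y)$ has rank at most $2(n-1)$, contrary to \eqref{c2}.

Step 3. We show that $T_yM+E_1=E$. As in the Chow--Rashevskii theorem of control theory, the missing directions come from Lie brackets. Fix $y\in M$ and $j\ne1$, and put $L=E_j\cap(T_yM+E_1)$. By Step~2, $L\supseteq K_j(y)$.

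Extend $k_1\in K_1(y)$ and $k_j\in K_j(y)$ to local smooth sections $X$ of $K_1$ and $X'$ of $K_j$. Their bracket $dX'(X)-dX(X')$ is tangent to $M$. Its first term lies in $E_j$ and its second in $E_1$. Therefore $\xi=dX'(y)k_1$ belongs to $L$. Differentiating the identity $F(X'(y),y_{-j})=0$ in the direction $k_1$ gives
\[
D_j(y)\xi=-F(k_1,k_j,y_{-1j}).
\]
So $D_j(y)L$ contains all the vectors \eqref{span}, and must be the whole $(n-1)$--dimensional image of $D_j(y)$. Since $L$ also contains the kernel, $L=E_j$.

Step 4. By Step~3, the restriction of $\pi_{N\setminus\{1\}}$ to $M$ is a submersion, so its image is open. The polynomial map $z\mapsto F_\lambda(\cdot,z)$ vanishes on this image, hence everywhere. Thus $F_\lambda=0$, which is the first claim.

Finally, suppose $\lambda_k=0$. By Step~2 the $k$--th unit vector $e_k$ equals $D_1(y)\xi$ for some $\xi\in E_1$. Then $F(y+\epsilon\xi)=\epsilon e_k>0$ and $y+\epsilon\xi\gg0$ for small $\epsilon>0$. So $x$ is not strictly Pareto efficient.
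\end{proof}

The two--player theorem of~\cite{BGLS} follows from part (a). Let $n=2$, let $x$ also be a Nash equilibrium, and suppose $F_\lambda\neq0$. Then $F_\lambda=\alpha(y_1)\beta(y_2)$ for nonzero linear forms $\alpha,\beta$. Say $\lambda_1>0$. The multiplier condition and the indifference of player~2 give $F(x_1,\cdot)=0$. By Proposition~\ref{kkt}, $F(\cdot,y_2)$ has rank at most one for all $y_2\gg0$, so its kernel is $\ker\alpha$ whenever $\beta(y_2)\ne0$. Hence $F=\alpha(y_1)w(y_2)$ with $w=(w_1,w_2)$ linear. Efficiency gives $w_1w_2\le0$ near $x_2$, and the indifference of player~1 gives $w_1(x_2)=0$. So either $w_1=0$, or $w_2=-cw_1$ with $c\ge0$. In both cases the outcomes lie on a line with nonnegative normal.

Applied to every coalition, Theorem~\ref{main} gives a necessary and sufficient condition. For $n=2$ its richness hypothesis is empty.

\begin{cor}
Let $x$ be fully mixed, let $v=U(x)$, and suppose that the $|C|$--player game $\Gamma_C$ is rich at $v_C$ whenever $|C|\ge3$. Then $x$ is a strong (super strong) Nash equilibrium if and only if, for every nonempty $C$, the outcomes of $\Gamma_C$ lie on a hyperplane of $\R^C$ with normal $\lambda^C>0$ ($\lambda^C\gg0$).
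\end{cor}
\begin{proof}
A constant weighted sum of payoffs rules out the relevant improvements, so the condition is sufficient. Necessity is the indifference principle for $|C|=1$, the two--player theorem for $|C|=2$, and Theorem~\ref{main}(b) for $|C|\ge3$. For a pair in the super strong case, outcomes on a horizontal or vertical line must all coincide, and then any normal will do.
\end{proof}

The error in part (a) also has an elementary description. The proof adapts the differentiation argument of~\cite{S,CM} to our real manifold $M$.

\begin{cor}
If a game has a fully mixed, weakly Pareto efficient profile with payoff $v$, then for some $\lambda>0$
\[
\lambda^tU(a)=\lambda^tv+\sum_{s=1}^{R}p_s(a_{C_s})\,q_s(a_{N\setminus C_s})\qquad\text{for all }a\in A,
\]
where $R\le2^{n-1}(n-1)^2$, the $C_s$ are nonempty proper coalitions, and $p_s,q_s$ are real functions.
\end{cor}
\begin{proof}
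Take $M,\lambda$ from Lemma~\ref{manifold}, and fix $y\in M$. For $j\ge2$ write $E_j=L_j\oplus L_j'$, with $L_j=T_yM\cap E_j$. Let $L=\bigoplus_{j\ge2}L_j$ and $L'=\bigoplus_{j\ge2}L_j'$, so that $c=\dim L'\le(n-1)^2$. By the inverse function theorem, $\pi_{N\setminus\{1\}}(M)$ contains the points $y_{-1}+k+\phi(k)$ for small $k\in L$. Here $\phi$ is a smooth map into $L'$ with $\phi(0)=0$ and $d\phi(0)=0$.

Differentiate the identity $F_\lambda(\xi,y_{-1}+k+\phi(k))=0$ at $k=0$, once in each of the directions $k_2\in L_2,\dots,k_n\in L_n$. One term is $F_\lambda(\xi,k_2,\dots,k_n)$. Every other nonzero term is linear in a derivative $d^{|C|}\phi(0)(k_C)\in L'$, for some $C\subseteq N\setminus\{1\}$ with $|C|\ge2$, and its coefficients are multilinear in the remaining arguments. Assign each term to one such $C$, and expand in a basis of $L'$. This writes $F_\lambda$ on $E_1\times L_2\times\dots\times L_n$ as a sum of at most $c(2^{n-1}-n)$ products of the required form. The components of the arguments in the spaces $L_j'$ contribute at most $c$ further products.
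\end{proof}

\subsection{Equilibria with arbitrary support}

A strong equilibrium remains strong when the game is restricted to its support, where it is fully mixed. So the results above apply to the restricted game and to each of its coalitions. For computation we need a consequence of large supports that can be seen in a small part of the game.

\begin{description}
\item[Condition($k$).] There are a player $i$, a set of $k$ actions of $i$, and strategies $y_j$ ($j\ne i$) with supports of size at most $n+1$, such that the corresponding $k$ points $U(a_i,y_{-i})$ lie on an affine hyperplane of $\R^n$.
\end{description}

By Carath\'eodory's theorem, one player's strategy can be replaced by a strategy with support of size at most $n+1$ without changing the payoff vector. This can be done for several players in turn. Support reductions of this kind are used in~\cite{GRS2,BH}.

\begin{prop}\label{support}
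If some player uses at least $k$ actions in a weakly Pareto efficient profile, then Condition($k$) holds. In every format, the games satisfying Condition($n^2+1$) form a semialgebraic set of positive codimension.
\end{prop}
\begin{proof}
Let $x$ be the profile and $i$ the player. Reduce the supports of the others, obtaining $y_{-i}$ with $U(x_i,y_{-i})=U(x)$. Then $U(x)$ is a convex combination, with positive weights, of the points $U(a_i,y_{-i})$ for $a_i$ in the support of $x_i$. If they did not lie on a hyperplane, $U(x)$ would be interior to their convex hull. Every point of that hull is the payoff of a mixed profile, so this would contradict efficiency.

For the second claim, fix the player, the actions and the supports. The strategies $y_{-i}$ depend on at most $n(n-1)$ parameters, and the hyperplane on $n$. For fixed parameters we obtain $n^2+1$ nontrivial affine equations in disjoint sets of payoff entries. Now apply (S3).
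\end{proof}

\subsection{Smoothed complexity}

Here $n$ is fixed, $m=\sum_im_i$, and implied constants depend only on $n$. We use the following result~\cite[Chapter 13]{BPR}. Given $s$ polynomials of degree at most $d$ in $r$ variables, one can compute an algebraic point in each realizable sign condition, together with its signs, using $s^{r+1}d^{O(r)}$ arithmetic operations and comparisons. For integer inputs, bit lengths grow by a factor of at most $d^{O(r)}$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Set $k=n^2+1$. While Condition($k$) holds, increase $k$ by one.
\item For each choice of sets $S_i\subseteq A_i$ with $|S_i|<k$ for all $i$, decide whether the game has a strong equilibrium supported in $\prod_iS_i$. If so, return one.
\item If none was found, report that none exists.
\end{enumerate}

\begin{thm}\label{smooth}
Algorithm~1 is correct on every game. There is a constant $c=c(n)$ with the following property. If the payoff entries are independent random variables, none of which takes any single value with probability above $m^{-c}$, then the expected number of operations is polynomial in $m$. If the entries are also rationals of at most $b$ bits, the expected bit complexity is polynomial in $m$ and $b$.
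\end{thm}
\begin{proof}
Correctness follows from Proposition~\ref{support}.

Step 1. If the loop ends with the value $k$, the algorithm uses $m^{O(k)}$ operations. Indeed, the tests in the loop amount to $m^{O(k)}$ systems, each with $O(k)$ polynomials of bounded degree in a bounded number of variables.

In the second line there are $m^{O(k)}$ choices, each with at most $nk$ unknown probabilities. By support reduction, we need only consider deviations in which each member of the coalition uses at most $n+1$ actions. There are $m^{O(1)}$ choices of a coalition $C$ and of such action sets. For each, the absence of a profitable deviation is a first--order formula of bounded size in the boundedly many quantities $U_j(a_C,x_{-C})-U_j(x)$. Its quantifiers can be eliminated once and for all. Thus being a strong equilibrium is a Boolean combination of sign conditions on $m^{O(1)}$ polynomials of bounded degree in at most $nk$ variables. The quoted result handles this in $m^{O(k)}$ operations.

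Step 2. We bound the probability of Condition($k$) for $k\ge k_0=n^2+1$. There are $m^{O(k)}$ choices of the player, her $k$ actions and the supports of the others. For each choice, fix $\lfloor k/k_0\rfloor$ disjoint groups of $k_0$ of these actions. Together with the supports, they define disjoint subgames of bounded size. If the choice witnesses Condition($k$), each of these subgames satisfies Condition($k_0$).

By Proposition~\ref{support}, the entries of each subgame are then a zero of a fixed nonzero polynomial of bounded degree. By the Schwartz--Zippel lemma, whose proof uses only independence and the bound on point masses, this has probability $O(m^{-c})$. The subgames are independent, and $\lfloor k/k_0\rfloor\ge k/(2k_0)$. Hence
\[
\Pr[\text{Condition}(k)]\le m^{O(k)}\,m^{-ck/(2k_0)}.
\]

Step 3. The loop can end at $k+1>k_0$ only if Condition($k$) holds. So the expected number of operations is at most
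\[
m^{O(1)}+\sum_{k\ge k_0}m^{O(k)}\,m^{-ck/(2k_0)},
\]
and the sum is bounded when $c$ is large enough. For rational entries the cost in Step~1 is $m^{O(k)}b^{O(1)}$ bit operations, and the same estimate applies.
\end{proof}

The theorem covers independent uniform perturbations in $[-\sigma,\sigma]$ of an arbitrary game, which is the model of~\cite{BGLS}. It also covers perturbations on a grid with at least $m^c$ points. So finding a strong Nash equilibrium is in Smoothed--$\mathcal P$ for every fixed $n$. Changing the formula in Step~1 gives the same result for super strong equilibria and for Pareto efficient Nash equilibria.

\section{Games whose outcomes are not on a hyperplane}

Games with a mixed strong equilibrium are already negligible. To show that richness is a mild assumption, we must therefore compare dimensions inside this set. We first count the tensors of low rank, using the standard technique of degeneration to a Borel--fixed subspace.

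\begin{lemma}\label{count}
If $r<\min_im_i$, the tensors of rank at most $r$ form a set of codimension at least $\prod_i(m_i-r)$.
\end{lemma}
\begin{proof}
By (S4) we may work over $\C$. By (R3) these tensors form a variety. Let $X$ be an irreducible component. It is invariant under the connected group $G=\prod_i\mathrm{GL}_{m_i}(\C)$. The dual of the space of tensors has the basis $e_a:T\mapsto T(a)$, with $a\in A=\prod_i\{1,\dots,m_i\}$. Let $W$ be the span of the $e_a$ with $a$ in the box $\{1,\dots,r+1\}^n$.

By (R2) and (R3), restriction to this box maps $X$ into a proper subvariety. So its differential is not surjective at any smooth point of $X$. In other words, the conormal space at every smooth point meets $W$ nontrivially.

Let $V$ be one such conormal space, so that $\dim V=\codim X$. Every member of the $G$--orbit of $V$ in the Grassmannian meets $W$ nontrivially. This is a closed condition, so it holds on the closure of the orbit. Borel's fixed point theorem~\cite{B} says that a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point. Thus the closure contains a space $V_0$ invariant under all tuples of lower triangular matrices.

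Invariance under diagonal matrices means that $V_0$ is spanned by some of the $e_a$. Invariance under the other lower triangular matrices means that $e_a\in V_0$ and $a'\ge a$ imply $e_{a'}\in V_0$. Since $V_0$ meets $W$ nontrivially, it contains every $e_{a'}$ with $a'\ge(r+1,\dots,r+1)$. There are $\prod_i(m_i-r)$ of these.
\end{proof}

\begin{thm}\label{dimension}
Suppose $m_i\ge2n^3$ for all $i$. Put $P=\prod_im_i$ and $h=\sum_i1/m_i$. Let $\mathcal S$ be the set of games with a fully mixed strong Nash equilibrium. Let $\mathcal S_0\subseteq\mathcal S$ consist of those whose outcomes lie on no hyperplane with normal $\lambda>0$. Then
\[
\big(1-(n-1)^2h\big)P-n\ \le\ \codim\mathcal S\ \le\ (1+h)P
\]
and
\[
\codim\mathcal S_0\ \ge\ 2\big(1-(n^2-2)h\big)P-2n\ >\ \codim\mathcal S .
\]
The same holds for super strong equilibria and normals $\lambda\gg0$.
\end{thm}
\begin{proof}
The sets are semialgebraic by (S1). We use the inequality $\prod_i(m_i-r)\ge(1-rh)P$.

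Step 1. We find a large linear space inside $\mathcal S$. For nonempty $J\subseteq N$, let $W_J$ be the space of functions of $a_J$ whose average over each single $a_j$, $j\in J$, is zero. Its dimension is $\prod_{j\in J}(m_j-1)$, and these spaces are linearly independent. Consider the games
\[
U_i=\sum_{J\ni i}T_i^J,\qquad T_i^J\in W_J,\qquad\sum_{i\in J}T_i^J=0\quad\text{for every }J.
\]
If the players outside a coalition $C$ randomize uniformly, only the terms with $J\subseteq C$ survive. The payoffs of the members of $C$ then sum to zero. So the uniform profile is super strong. These games form a space of dimension
\[
\sum_{J\ne\emptyset}(|J|-1)\prod_{j\in J}(m_j-1)=(n-h)P-(P-1).
\]
The space of all games has dimension $nP$, so $\codim\mathcal S\le(1+h)P$.

Step 2. By Theorem~\ref{main}(a), each game in $\mathcal S$ satisfies $\rk(\lambda^tU-c)\le(n-1)^2$ for some unit vector $\lambda$ and some constant $c$. For fixed $(\lambda,c)$, the map $U\mapsto\lambda^tU-c$ is affine and surjective. There are $n$ parameters, so Lemma~\ref{count} and (S3) give the lower bound on $\codim\mathcal S$.

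Step 3. By Theorem~\ref{main}(b), a game in $\mathcal S_0$ is not rich at its equilibrium payoff. So the vectors $\mu$ with $\rk F_\mu\le n^2-2$ do not all lie on one line through the origin; otherwise a complement of that line would serve as $H$. Hence there are independent unit vectors $\mu,\mu'$ and constants $c,c'$ such that $\mu^tU-c$ and $(\mu')^tU-c'$ both have rank at most $n^2-2$. For fixed parameters, the map from $U$ to this pair of tensors is affine and surjective. There are $2n$ parameters, so Lemma~\ref{count} and (S3) give the lower bound on $\codim\mathcal S_0$.

Finally, $h\le1/(2n^2)$ and $P\ge4n^6$. Thus that bound exceeds $(1+h)P$ by
\[
\big(1-(2n^2-3)h\big)P-2n\ \ge\ \frac{3P}{2n^2}-2n\ >\ 0 .
\]
All three steps apply equally to super strong equilibria.
\end{proof}

Exceptions do occur, and their rank can grow quadratically with $n$.

\begin{prop}\label{sharp}
\begin{itemize}
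\item[(a)] For every $n\ge2$, some game has a fully mixed, strictly Pareto efficient profile for which $\rk F_\lambda\ge(n-1)^2$ for all $\lambda>0$.
\item[(b)] For every $n\ge4$, some game has a fully mixed strong Nash equilibrium for which $\rk F_\lambda\ge\lfloor(n-2)^2/4\rfloor$ for all $\lambda>0$.
\end{itemize}
\end{prop}

In these games, deviations generate transfers among a group of players. When nonzero transfers cancel, everyone in the group suffers a quadratic loss. This leaves room to add a small term of high rank without destroying efficiency. The proof is in Appendix~\ref{app}.

\section{Concluding remarks}

With any number of players, a fully mixed strong equilibrium makes the game weighted constant--sum up to an error whose rank is independent of the numbers of actions. The error vanishes in rich games. In large formats, these include all but a lower--dimensional part of the games with such an equilibrium. Finding a strong equilibrium takes smoothed polynomial time for each fixed number of players.

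Two questions remain. The best rank bound for strong equilibria, as opposed to Pareto efficient profiles, is determined here only up to an asymptotic factor of four, and for super strong equilibria its order may be smaller. Also, rank never exceeds the smallest number of actions, so Theorem~\ref{main} does not classify small formats such as $2\times2\times2$.

\appendix
\section{Proof of Proposition~\ref{sharp}}\label{app}

\emph{Coordinates.} We describe games by polynomials. A player $l$ who is assigned $k$ variables receives $k+1$ actions. Put $t_l=\sum_sx_{ls}$, and let her variables be the linear forms
\[
\delta\Big(x_{ls}-\frac{t_l}{k+1}\Big),\qquad s=1,\dots,k,
\]
where $\delta>0$ is small. Together with $t_l$ they are linear coordinates on $E_l$. On mixed strategies $t_l=1$ and the variables lie in $[-\delta,\delta]$. They all vanish at the uniform profile $x$. Any polynomial that is affine in each player's variables is an expected payoff function. Its tensor is obtained by multiplying each monomial by $t_l$ for every player $l$ who does not appear in it.

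\emph{The games.} We use a set $B$ of $q\ge2$ players and a set $R$ of $d+1\ge2$ players. In (a), take $B=R=N$. In (b), let $B$ and $R$ partition $N$, with $q=\lfloor n/2\rfloor$. In both cases the desired bound is $\kappa=(q-1)d$.

Each $i\in B$ has variables $p_i=(p_{i1},\dots,p_{id})$. A \emph{label} is a tuple $e=(i,j,\alpha,\beta,s)$ with $i<j$ in $B$, $1\le\alpha,\beta\le d$ and $1\le s\le\kappa$. For each label, every player $l\notin\{i,j\}$ has a variable $z_{le}$. Put
\[
f=\sum_{i\in B}p_i,\qquad
Q=\sum_{e}p_{i\alpha}\,p_{j\beta}\prod_{l\ne i,j}z_{le},\qquad
g=\sum_{\substack{i,j\in B\\ i<j}}p_i^tp_j+Q,
\]
except that $Q=0$ when $n=2$. The players in $R$ receive the payoffs
\[
g+f_1,\quad\dots,\quad g+f_d,\quad g-\sum_\alpha f_\alpha .
\]
In (b), each $i\in B$ receives $\sum_{s=1}^\kappa\prod_{l\in N}w_{lis}$, where $w_{lis}$ is a new variable of player $l$. All payoffs are zero at $x$.

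\emph{Efficiency.} Choose $\delta$ so small that $|Q|\le\frac12\sum_i\|p_i\|^2$ and $|g|\le d^{-3}$ at all mixed profiles. Suppose that all players in $R$ have nonnegative payoffs. Adding them gives $g\ge0$. The individual inequalities then give $-g\le f_\alpha\le dg$. Therefore
\[
g=\tfrac12\|f\|^2-\tfrac12\sum_i\|p_i\|^2+Q\le\tfrac12d^3g^2\le\tfrac12g .
\]
So $g=0$ and $f=0$, and all these payoffs are zero. In (a), this says that $x$ is strictly Pareto efficient.

In (b), it shows that the grand coalition has no profitable deviation. A coalition contained in $R$ leaves all the $p_i$ equal to zero, so its members get zero. Any other proper coalition contains a member of $B$. She gets zero, because some player stays at $x$. So $x$ is a strong Nash equilibrium.

\emph{Rank.} Let $\lambda>0$. If $n=2$, then $F_\lambda\ne0$, which is all that is claimed. Let $n\ge3$. In (b), if $\lambda_i>0$ for some $i\in B$, set all coordinates other than the $w_{lis}$ for this $i$ to zero. What remains is a diagonal tensor of rank $\kappa$, so $\rk F_\lambda\ge\kappa$ by (R2). In every other case $\lambda$ is supported on $R$, and setting all the $t_l$ to zero leaves a positive multiple of $Q$. It remains to prove that $\rk Q\ge\kappa$.

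Fix $k\in B$. Let $Z$ be the set of complex values of the other players' variables at which $Q$ vanishes identically in the variables of $k$. Split $Z$ according to the set of players $i\in B\setminus\{k\}$ with $p_i\ne0$.

If there is no such player, then $(q-1)d=\kappa$ coordinates vanish.

If there is exactly one, say $i$, then $(q-2)d$ coordinates vanish. In addition, the coefficients of $p_{k1},\dots,p_{kd}$ in $Q$ must vanish. For fixed $p_i\ne0$, these are $d$ nonzero polynomials in disjoint sets of $z$--variables. So this part has codimension at least $(q-2)d+d=\kappa$.

If there are at least two, then $p_{i\alpha}p_{j\beta}\ne0$ for some $i<j$ in $B\setminus\{k\}$ and some $\alpha,\beta$. For each of the $\kappa$ labels $e=(i,j,\alpha,\beta,s)$, the coefficient of $z_{ke}$ gives the equation $\prod_{l\ne i,j,k}z_{le}=0$. For $n=3$ the product is empty and there is no solution. For $n\ge4$ these are $\kappa$ nontrivial equations in disjoint sets of variables.

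Each of the finitely many parts has codimension at least $\kappa$. Hence $\rk Q\ge\kappa$. \qed

\end{document}
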